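# When Does Gaming Smooth a Classifier?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt, Megiddo, Papadimitriou and Wootters showed that under a separable cost of gaming, a near-optimal public classifier can be learned for every target, however complex. Their explanation was that gaming smooths the problem. We ask whether it still does when each of $n$ attributes has its own cost and the costs add up.

For independent attributes the answer is a phase transition at a critical budget $r^*$, which is a sum of one constant per attribute. Above $r^*$, gaming turns every published classifier into a rule as stable as a majority vote, and polynomially many examples suffice for every target. Below $r^*$, if no change is free, exponentially many are needed. The same threshold decides whether a vote of a few attributes can be published with near-perfect accuracy or only with the accuracy of a coin toss.

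An attribute in $[0,1]$ that costs $\alpha$ per unit to raise and $\alpha'$ to lower contributes $\alpha\alpha'/(\alpha+\alpha')$ to $r^*$. For sums of separable costs $r^*=0$, and for fair bits we determine the logarithm of the sample complexity at budget $r$ to be $\tilde\Theta(\min\{\sqrt n,n/r\})$. Approximating the optimal accuracy remains Small-Set-Expansion-hard in the smooth regime.

## 1 Introduction

An admissions office looks at a long list of credentials: a language certificate, a summer course, a shelf of books. An applicant who lacks a credential can buy it, and one who has it can leave it off the form. The office may publish any rule it likes. What does the set of admitted applicants look like, once all of them have responded?

Hardt, Megiddo, Papadimitriou and Wootters [HMPW16] modeled this situation as a game between Jury, who publishes a classifier, and Contestant, who pays to change his input. For *separable* costs, $c(x,y)=(g_2(y)-g_1(x))_+$, they proved that Jury can compete with the best of all classifiers using few examples, even for a target she could never learn. They attribute this to the way Contestant's moves "smooth out" the target's difficulty.

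Their proof uses the fact that a separable cost makes the problem one-dimensional. For instance, under the linear cost $\langle\alpha,y-x\rangle_+$, dropping one credential pays for buying another. Without such refunds the cost is $\sum_i\alpha_i(y_i-x_i)_+$. This is a *sum* of separable costs, and no dimension collapses. Our goal is to find out whether gaming smooths anything here, and how much gaming it takes.

**Informal description of our results.** There are two regimes.

- If Contestant's budget is large, the cost of reaching *any* accepted set must vary widely across the population. Few individuals are then close to the decision boundary, and the outcome is insensitive to noise.
- If his budget is small, Jury can use some attributes to set a task that costs almost everyone almost the whole budget. She can then read the other attributes nearly ungamed.

We locate the boundary between these regimes.

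### 1.1 Our model

The population is $X=\Sigma_1\times\dots\times\Sigma_n$, where $2\le|\Sigma_i|\le q$. It carries a product distribution $\mathcal D=P_1\times\dots\times P_n$ of full support. Attribute $i$ has a cost $c_i:\Sigma_i^2\to[0,1]$ with $c_i(a,a)=0$, and
$$c(x,y)=\sum_i c_i(x_i,y_i).$$
We play the game of [HMPW16] with cost $(2/r)c$ and call $r>0$ the *budget*. It is the "amount of gaming" in their experiments.

**Definition 1.1 (Outcome).** Suppose Jury publishes the classifier that accepts $A\subseteq X$. Put $d_A(x)=\min_{y\in A}c(x,y)$. After best response, $x$ is accepted exactly when $d_A(x)<r$. The *outcome* of $A$ is $F_A=\mathbf 1\{d_A<r\}$.

For a target $h:X\to\{-1,1\}$, Jury's payoff is her accuracy,
$$\Pr[h=-1]+\mathbb E[F_Ah].$$
The *strategic maximum* $\mathrm{OPT}_h$ is the largest payoff over all $A$. Changing one attribute changes $d_A$ by at most $1$. We ignore the trivial case $A=\emptyset$ in proofs.

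Our running example is **fair bits**: $\mathcal D$ is uniform on $\{0,1\}^n$ and $c_i(a,b)=(b-a)_+$.

### 1.2 Learning an arbitrary target

**Definition 1.2.** For $\varepsilon\le1/2$, let $m(\varepsilon)$ be the least number of labeled examples with which an algorithm that knows $c$, $r$ and $\mathcal D$ achieves payoff at least $\mathrm{OPT}_h-\varepsilon$ with probability $2/3$, for every target $h$.

This is the strategy-robust learning of [HMPW16] with the distribution fixed. Neither the target nor the competing classifier is restricted.

Some assumption on $\mathcal D$ is necessary. Take the cost of fair bits, an integer $r\le n/2$, and a set $I$ of $r-1$ attributes. Consider the $2^{\Omega(n)}$ points that vanish on $I$ and lie in the middle layer of the remaining cube. If Jury accepts such a point with its bits in $I$ raised, that point gets in and none of the others does. So outcomes shatter this set, and distribution-free learning needs $2^{\Omega(n)}$ examples.

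We measure smoothness as follows. Let $x^J$ be $x$ with the attributes in $J$ drawn afresh, and write $x^i$ for $x^{\{i\}}$. The *noise sensitivity* $\mathrm{NS}_\delta(F)$ is $\Pr[F(x)\ne F(x^J)]$, where $J$ contains each attribute independently with probability $\delta$.

### 1.3 Our contributions

**Theorem 1.3 (Informal).** *For sums of separable costs, every outcome has noise sensitivity $O(\sqrt{\delta n/r})$. Hence $n^{O(n/r)}$ examples suffice for every target at fixed accuracy. For fair bits, $\log m(\varepsilon)=\tilde\Theta(\min\{\sqrt n,n/r\})$ for small constant $\varepsilon$.*

Smoothing therefore begins at budget $\sqrt n$, and any linear budget gives polynomial sample complexity. Our main result covers arbitrary attribute costs.

**Theorem 1.4 (Informal).** *Every attribute has a critical budget $\rho_i^*$. Put $r^*=\sum_i\rho_i^*$ and fix $\gamma>0$. If $r\ge r^*+\gamma n$, the sample complexity is polynomial in $n$. If $r\le r^*-\gamma n$ and no change is free, it is exponential.*

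Hardt et al. also hoped that their model would reveal when secrecy is needed. For a natural family of targets, $r^*$ answers this too.

**Theorem 1.5 (Informal).** *Let $h$ be a balanced vote of $k$ attributes, with $1\ll k\ll n$. In the two cases above, $\mathrm{OPT}_h$ tends to $1/2$ and to $1$, respectively.*

Our learner spends polynomial time summarizing the target, and then solves an optimization problem that no longer involves the examples. That last step is hard.

**Theorem 1.6 (Informal).** *For fair bits and a certain linear budget, approximating $\mathrm{OPT}_h$ within a small constant is Small-Set-Expansion-hard.*

### 1.4 Related work

The bounds of [HMPW16] extend to minima of few separable costs. Later work bounds sample complexity through the VC dimension of a class of outcomes [ZC21, SVXY21, CMMS24, FMN+26]. These bounds are distribution-free, so by Section 1.2 they are exponential for our problem. For fair bits, outcomes are monotone, and the best earlier bound we know is the $2^{\tilde O(\sqrt n)}$ that follows from Bshouty and Tamon [BT96].

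The closest work is by Trachtenberg and Rosenfeld [TR25], who examine smoothing geometrically. For Euclidean costs they bound the curvature of the outcome from one side, and they give classes whose VC dimension falls or rises under gaming. We are not aware of earlier noise-stability bounds for all outcomes, or of a critical budget. Braverman and Garg [BG20] add noise or randomization to the game, whereas our classifiers are deterministic. Making qualified agents pay for manipulation is central to the one-dimensional tests of Perez-Richet and Skreta [PS22].

We borrow several tools.

- Learning from noise stability is the low-degree method [LMN93, KOS04, BOW10]. The rate $O(\sqrt\delta)$ is the one Peres proved for halfspaces [Per04].
- Our anti-concentration proofs are infinitesimal relatives of Chatterjee's method of perturbing the measure [Cha19].
- Our lower bounds use Talagrand's random DNF [Tal96] and the packing argument of Benedek and Itai [BI91].
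- The tasks that use up the budget are random codes, analyzed as in lossy compression. There, Dembo and Kontoyiannis [DK01] found a related dichotomy between $\sqrt n$ and logarithmic fluctuations of code lengths.

## 2 Sums of separable cost functions

Call $\top\in\Sigma_i$ a *top value* if $c_i(\top,b)=0$ for all $b$. A separable cost $(g_2(b)-g_1(a))_+$ with zero diagonal has $g_2\le g_1$, so any maximizer of $g_1$ is a top value. We use nothing else about separability.

**Theorem 2.1.** *Suppose every attribute has a top value of probability at least $\kappa$, and $r\le n$. Then for every $A$ and $\delta$,*
$$\mathrm{NS}_\delta(F_A)\le\min\Big\{\delta\sqrt{n/\kappa},\ 9\sqrt{\delta n/(\kappa r)}\Big\}.$$
*Consequently,*
$$\log m(\varepsilon)=O\Big(\min\Big\{\frac{\sqrt{n/\kappa}}{\varepsilon},\ \frac{n}{\kappa r\varepsilon^2}\Big\}\log\frac1\varepsilon\,\log(qn)\Big).$$

The dependence on $n$ and $r$ is right up to the logarithm.

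**Theorem 2.2.** *There are constants $\varepsilon_0,\rho_0>0$ such that for fair bits, large $n$ and $0<r\le\rho_0n$, we have $\log m(\varepsilon_0)=\Omega(\min\{\sqrt n,n/r\})$.*

We first give the intuition and the algorithm. Someone at the boundary must buy about $r$ credentials, and owning any one of them would lower his cost. Making each credential more common by $1/\sqrt n$ therefore lowers his cost by about $r/\sqrt n$. Yet this barely changes the distribution of the population. So costs near $r$ must already be spread over a window of that width.

Fix an orthonormal basis of each $L^2(P_i)$ that contains the constant $1$. Let $\{\chi\}$ be the product basis, and let $|\chi|$ count the nonconstant factors of $\chi$.

> **Algorithm 1.** Inputs: $\varepsilon$, $\delta$ and labeled examples.
>
> 1. Put $k=\lceil\delta^{-1}\ln(8/\varepsilon)\rceil$. For each $\chi$ with $|\chi|\le k$, let $\tilde h_\chi$ be the empirical mean of $h\chi$.
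> 2. Put $\tilde h=\sum_{|\chi|\le k}(1-\delta)^{|\chi|}\,\tilde h_\chi\,\chi$.
> 3. Publish a set $A$ that maximizes $\mathbb E[F_A\tilde h]$.

**Lemma 2.3.** *If $\mathrm{NS}_\delta(F_A)\le\varepsilon/4$ for all $A$, then $m(\varepsilon)\le\lceil192(qn)^k/\varepsilon^2\rceil$.*

*Proof.* Let $h_\delta(x)=\mathbb E[h(x^J)\mid x]$, with $J$ as in the definition of noise sensitivity. The map $h\mapsto h_\delta$ is self-adjoint and multiplies $\chi$ by $(1-\delta)^{|\chi|}$. For every outcome $F$,
$$|\mathbb E[F(h-h_\delta)]|\le\mathbb E|F-F_\delta|=\mathrm{NS}_\delta(F)\le\varepsilon/4.$$
The part of $h_\delta$ of degree above $k$ has norm at most $\varepsilon/8$. With $m$ examples, each of the at most $(qn)^k$ estimates has variance at most $1/m$. By Markov's inequality, the estimation error has norm at most $\varepsilon/8$ with probability $2/3$. In that event $|\mathbb E[F_A(h-\tilde h)]|\le\varepsilon/2$ for all $A$. ∎

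Both of our smoothing theorems use the following estimate. Fix $A$, and write $d=d_A$ and $F=F_A$. Let $G_L$ be the function of $d$ that equals $1$ up to $r$, equals $0$ from $r+L$ on, and is linear in between. It differs from $F$ only when $r\le d\le r+L$. The triangle and Efron–Stein inequalities give
$$\Pr[F(x)\ne F(x^J)]\le6\Pr[r\le d\le r+L]+3\sum_{i\in J}\mathbb E\big(G_L(x)-G_L(x^i)\big)^2.\tag{1}$$

*Proof of Theorem 2.1.* Let $y(x)$ be a cheapest point of $A$ for $x$, and put $\ell_i(x)=c_i(x_i,y_i(x))$. Then $\sum_i\ell_i=d$. Let $x^{\uparrow i}$ be $x$ with attribute $i$ set to its top value. Since $x^{\uparrow i}$ can also move to $y(x)$,
$$d(x)-1\le d(x^{\uparrow i})\le d(x)-\ell_i(x).$$

Let $G$ be any nonincreasing function of $d$ with values in $[0,1]$. Put $D_i(x)=G(x^{\uparrow i})-G(x)\ge0$. The variables $s_i=\mathbf 1\{x_i=\top\}/P_i(\top)-1$ are independent, with mean $0$ and variance at most $1/\kappa$. Hence
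$$\sum_i\mathbb ED_i=\mathbb E\Big[G\sum_is_i\Big]\le\Lambda:=\tfrac12\sqrt{n/\kappa}.\tag{2}$$

**Claim 2.4.** *For $L\ge1$, $\Pr[r\le d\le r+L]\le2L\Lambda/r$.*

*Proof.* Let $G$ fall linearly from $1$ at $r-1$ to $0$ at $r+L$. When $r\le d\le r+L$, we have $D_i\ge\ell_i/(L+1)$ for every $i$, and so $\sum_iD_i\ge r/(2L)$. Now apply (2). ∎

Since $G(x)-G(x^i)=D_i(x^i)-D_i(x)$ and $D_i\ge0$, we have $\mathbb E(G(x)-G(x^i))^2\le2\,\mathbb ED_i^2$. For $G=F$, Efron–Stein and (2) give $\mathrm{NS}_\delta(F)\le2\delta\Lambda$. This is the first bound, and it implies the second when $\delta r<1$.

Otherwise take $G=G_L$ with $L=\sqrt{\delta r}\ge1$. Then $D_i\le1/L$, and (1), (2) and Claim 2.4 yield
$$\mathrm{NS}_\delta(F)\le\frac{12L\Lambda}r+\frac{6\delta\Lambda}L=18\Lambda\sqrt{\delta/r}.$$
Lemma 2.3 gives the sample bound. ∎

### 2.1 Absorbing the budget

**Definition 2.5.** A set $I$ of attributes *absorbs the budget up to $W$ with probability $p$* if some $S\subseteq\prod_{i\in I}\Sigma_i$ satisfies
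$$\Pr[r-W\le d_S(x_I)<r]\ge p.$$

Suppose Jury publishes $S\times B$, where $B$ constrains the remaining attributes $x'$. Then $d_{S\times B}=d_S+d_B$. So on the event in the definition,
$$x'\in B\ \Rightarrow\ x\text{ is accepted},\qquad d_B(x')\ge W\ \Rightarrow\ x\text{ is rejected}.\tag{3}$$

**Lemma 2.6.** *For all $p,v>0$ there are $\varepsilon_0>0$ and $b_0$ with the following property. Let $I$ absorb the budget up to $W$ with probability $p$. Let the other attributes include $b$ disjoint identical blocks. Suppose that a block has subsets $U_1,\dots,U_N$ such that:*

1. *each $U_t$ has probability at most $\tau$;*
2. *a random point lies in exactly one $U_t$ with probability at least $v$;*
3. *entering $U_t$ from outside costs at least $\omega>0$.*

*If $b\ge\max\{b_0,(W/\omega)^2\}$, then $m(\varepsilon_0)\ge v^2/(64\tau)-2$.*

*Proof.* Let $V_t$ consist of the points that lie in $U_t$ alone. For $\sigma\subseteq[N]$, let $f_\sigma$ be the indicator of $\bigcup_{t\in\sigma}U_t$. Then
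$$\Pr[f_\sigma=1,\ f_{\sigma'}=0]\ge\sum_{t\in\sigma\setminus\sigma'}\Pr[V_t].$$
For independent uniform $\sigma$ and $\sigma'$, the sum has mean at least $v/4$. By Hoeffding's inequality it is below $v/8$ with probability at most $e^{-v^2/(32\tau)}$. So there are $M=\lfloor e^{v^2/(64\tau)}\rfloor$ sets $\sigma$ for which the left side is at least $v/8$ for every ordered pair.

Let $\Psi_\sigma$ be the sum of $f_\sigma-\mathbb Ef_\sigma$ over the $b$ blocks. We claim that there are $p'>0$ and $b_0$, depending only on $v$, such that every pair satisfies
$$\Pr[\Psi_\sigma\ge0,\ \Psi_{\sigma'}\le-\sqrt b]\ge p'\qquad(b\ge b_0).$$
If not, there is a sequence with $b\to\infty$ along which this probability tends to $0$ and the law of $(f_\sigma,f_{\sigma'})$ converges. The limit law charges both $(1,0)$ and $(0,1)$. By the central limit theorem, $(\Psi_\sigma,\Psi_{\sigma'})/\sqrt b$ tends to a centered Gaussian whose support contains the line through $(1,-1)$. This Gaussian charges the open set $(0,\infty)\times(-\infty,-1)$, a contradiction.

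Put $B_\sigma=\{\Psi_\sigma\ge0\}$. If $\Psi_{\sigma'}\le-\sqrt b$, then reaching $B_{\sigma'}$ costs at least $\omega\sqrt b\ge W$. By (3), the outcomes of the sets $S\times B_\sigma$ differ pairwise with probability at least $pp'$.

Use these $M$ outcomes as targets. Each has strategic maximum $1$. Put $\varepsilon_0=pp'/3$. Once its coins and its $m$ sample points are fixed, a learner has at most $2^m$ possible outputs, and each output succeeds for at most one target. Thus $2^m\ge2M/3$. ∎

*Proof of Theorem 2.2.* Costs are integers, so we may round $r$ up. Put
$$z=\lfloor n/4\rfloor,\qquad\theta=40r/z,\qquad W=\lfloor2\theta\sqrt z\rfloor+1.$$
For small $\rho_0$ and large $n$ we have $\theta\le1/2$ and $W\le r$. Note that $W=O(1+r/\sqrt n)$.

We first show that $2z$ attributes absorb the budget up to $W$ with probability $1/10$. Let $p=\Pr[\mathrm{Bin}(z,\theta)\le r-W]$. Let $S$ consist of $\lceil1/p\rceil$ independent points, each with independent $\mathrm{Bernoulli}(\theta)$ bits.

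With probability at least $2/5$, the number $z'$ of zeros of $x_I$ lies in $[z,z+\sqrt z]$. Fix such an $x_I$. Its cost to each point of $S$ is $\mathrm{Bin}(z',\theta)$.

- For $j\le r$, the mass of $\mathrm{Bin}(z,\theta)$ at $j-1$ is at most $1/20$ of its mass at $j$. So each cost is below $r-W$ with probability at most $p/20$.
- By Markov's inequality, $\mathrm{Bin}(z'-z,\theta)\le W-1$ with probability at least $1/2$. So each cost is below $r$ with probability at least $p/2$.

Hence $r-W\le d_S(x_I)<r$ with probability at least $1-e^{-1/2}-1/10>1/4$ over $S$. Averaging gives the required set.

Next we build the sets $U_t$. Take a block of $w$ groups of $w$ bits, where $w\ge4$. Choose $N=2^w$ independent conjunctions, each made of one random bit from every group. Conditions 1 and 3 hold with $\tau=2^{-w}$ and $\omega=1$.

A fixed point satisfies a random conjunction with probability $Z/N$, where $Z$ is the product over groups of twice the fraction of ones. We have $\mathbb EZ=1$ and $\mathbb EZ^2=(1+1/w)^w\le e$. By the Paley–Zygmund and Markov inequalities,
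$$\Pr[1/2\le Z\le8]\ge\frac1{4e}-\frac e{64}>\frac1{25}.$$
Such a point satisfies exactly one conjunction with probability $Z(1-Z/N)^{N-1}\ge e^{-16}/2$. So some choice satisfies condition 2 with $v=e^{-16}/50$.

Apply Lemma 2.6 with $b=\max\{b_0,W^2\}$ and $w=\lfloor\sqrt{n/(2b)}\rfloor$. Then $w=\Omega(\min\{\sqrt n,n/r\})$, which exceeds any given constant when $\rho_0$ is small and $n$ is large. ∎

## 3 General additive cost functions

Now let every change have a price. We define the critical budget of a single attribute $(\Sigma,P,c)$. From the viewpoint of that attribute, the rest of a classifier amounts to a list of surcharges, one for each value that Contestant might report.

**Definition 3.1.** A *tariff* is a function $\phi:\Sigma\to\mathbb R$ together with a choice $T(a)\in\arg\min_b\{c(a,b)+\phi(b)\}$ for each $a$. Its *effort* and its *bill* are
$$\ell(a)=c(a,T(a)),\qquad u(a)=\ell(a)+\phi(T(a)).$$
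A finitely supported random tariff is *balanced* if the expected bill $\mathbb E\,u(a)$ is the same for all $a$. The *critical budget* $\rho^*$ is the largest value of $\mathbb E\,\mathbb E_{a\sim P}\,\ell(a)$ over balanced random tariffs.

We may shift $\phi$ to have minimum $0$ and then truncate it at $1$. This preserves $T$ and $\ell$, and it changes $u$ by a constant. These *normalized* tariffs form a compact set, so the maximum exists.

Fix a finite list of attribute types $(\Sigma,P,c)$ and a number $\gamma\in(0,1)$. Constants in this section may depend on both. Take any $n$ attributes with types from the list, and put $r^*=\sum_i\rho_i^*$.

**Theorem 3.2.**

*(a) If $r\ge r^*+\gamma n$, then for all $A$ and $J$,*
$$\Pr[F_A(x)\ne F_A(x^J)]=O\big(\sqrt{|J|/n}\big).$$
*Consequently, $m(\varepsilon)\le n^{O(\varepsilon^{-2}\log(1/\varepsilon))}$.*

*(b) Suppose that $c_i(a,b)>0$ whenever $a\ne b$, and that $0<r\le r^*-\gamma n$. For every $\xi>0$ there is a constant $W$ such that, whenever $|J|\le\gamma n/2$, the attributes outside $J$ absorb the budget up to $W$ with probability $1-\xi$. Consequently, $m(\varepsilon_0)\ge e^{\Omega(n)}$ for a constant $\varepsilon_0>0$ and large $n$.*

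The threshold is often explicit.

**Proposition 3.3.** *If a distribution $\mu$ has $\mathbb E_{a\sim\mu}c(a,b)\le v$ for all $b$, then $\rho^*\le v$. If a distribution $\nu$ has $\mathbb E_{b\sim\nu}c(a,b)=v$ for all $a$, then $\rho^*\ge v$.*

*Proof.* A normalized tariff with $\phi(b)=0$ has $\ell\le u\le c(\cdot,b)$. A balanced random tariff therefore satisfies $\mathbb E\,\mathbb E_P\ell\le\mathbb E\,\mathbb E_Pu=\mathbb E\,\mathbb E_\mu u\le v$. For the second statement, draw $b\sim\nu$, let $\phi$ be $0$ at $b$ and $1$ elsewhere, and take $T\equiv b$. ∎

This gives the following values, whatever $P$ is.

| Attribute | $\rho^*$ | Witnesses |
|---|---|---|
| Has a top value | $0$ | $\mu$ concentrated on $\top$ |
| $q$ categories, any change costs $1$ | $1-1/q$ | $\mu,\nu$ uniform |
| $\{0,1\}\subseteq\Sigma\subseteq[0,1]$, cost $\alpha(b-a)_++\alpha'(a-b)_+$ | $\frac{\alpha\alpha'}{\alpha+\alpha'}$ | $\mu,\nu$ on $\{0,1\}$ with $\mu(0)=\nu(1)=\frac{\alpha'}{\alpha+\alpha'}$ |

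For example, take uniform bits that cost $1$ to raise and $1/9$ to lower. The transition occurs at $r=n/10$. Outcomes remain nontrivial up to $r=n/2$, since demanding $2r$ particular bits produces a majority vote of those bits.

**Corollary 3.4.** *Fix values $a_i$, and let $h$ be the sign of $\sum_{i\in J}(\mathbf 1\{x_i=a_i\}-P_i(a_i))$, where $|J|\to\infty$ and $|J|=o(n)$. Then $\mathrm{OPT}_h\to1/2$ in case (a), and $\mathrm{OPT}_h\to1$ in case (b).*

*Proof.* In case (a), $F_A(x^J)$ is independent of $h(x)$, and $\mathbb Eh\to0$. So $\mathbb E[F_Ah]\to0$ uniformly in $A$.

In case (b), apply (3) with $B=h^{-1}(1)$. Outside an event of probability $\xi$, Jury errs only if the sum is within a constant of $0$. By the central limit theorem this has vanishing probability, and $\xi$ is arbitrary. ∎

### 3.1 Above the critical budget

*Proof of Theorem 3.2(a).* Put $\rho_i'=\rho_i^*+\gamma/4$. Duality supplies a replacement for the functions $s_i$ of Section 2.

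**Claim 3.5.** *Each type has a function $s$ with $\mathbb E_Ps=0$ such that every tariff satisfies $\mathbb E_P[su]\ge\mathbb E_P\ell-\rho'$.*

*Proof.* Let $K$ be the convex hull of the points $(u-\mathbb E_Pu,\ \mathbb E_P\ell)$ over all tariffs. It is compact, and it misses the ray $\{0\}\times[\rho',\infty)$. Strict separation gives a mean-zero $s$ and a real $\lambda$ such that every tariff has
$$\lambda\,\mathbb E_P\ell-\mathbb E_P[su]<\lambda\rho'.$$
The tariff with $\phi=0$ and $T=\mathrm{id}$ shows that $\lambda>0$. Divide by $\lambda$. ∎

Let $\bar s\ge1$ bound every $|s_i|$. Define $d$, $y(x)$ and $\ell_i$ as in Section 2.

**Claim 3.6.** *For $L\ge1$, $\Pr[|d-r|\le L]=O(L/\sqrt n)$.*

*Proof.* We may assume $L\ge72\bar s/\gamma$. Fix $i$ and all attributes other than $i$, and let $\mathbb E_i$ average over $x_i$. Put
$$\phi(b)=\min\Big\{\sum_{j\ne i}c_j(x_j,y_j):y\in A,\ y_i=b\Big\},$$
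with $\phi(b)=n+1$ if there is no such $y$. Together with $T(x_i)=y_i(x)$, this is a tariff with bill $d$ and effort $\ell_i$. So $\mathbb E_i[s_id]\ge\mathbb E_i\ell_i-\rho_i'$.

Let $w(t)=e^{-|t-r|/L}$ and $g(t)=\int_r^tw$, so that $|g|\le L$. Put $d_0=\min_{x_i}d$. Then $d\in[d_0,d_0+1]$. For $t$ in this interval, $|w(t)-w(d_0)|\le2w(d_0)/L$ and $w(d_0)\le3w(t)$. Using $\mathbb E_is_i=0$ and $|\ell_i-\rho_i'|\le2$, we obtain
$$\begin{aligned}
\mathbb E_i[s_ig(d)]&\ge w(d_0)\,\mathbb E_i[s_id]-2\bar s\,w(d_0)/L\\
&\ge w(d_0)\,\mathbb E_i[\ell_i-\rho_i']-2\bar s\,w(d_0)/L\\
&\ge\mathbb E_i\big[w(d)(\ell_i-\rho_i'-18\bar s/L)\big].
\end{aligned}$$

Take expectations and sum over $i$. By Cauchy–Schwarz, the left side is at most $L\bar s\sqrt n$. On the right, $\sum_i\ell_i=d$ and $\sum_i(\rho_i'+18\bar s/L)\le r-\gamma n/2$. Also $w(d)|d-r|\le L$. Hence
$$L\bar s\sqrt n\ge-L+\frac{\gamma n}2\,\mathbb Ew(d).$$
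The claim follows, because $w(d)\ge1/e$ when $|d-r|\le L$. ∎

By the claim,
$$\mathbb E(G_L(x)-G_L(x^i))^2\le L^{-2}\Pr[|d-r|\le L+1]=O\big(1/(L\sqrt n)\big).$$
Now (1) with $L=\sqrt{|J|}$ gives the first assertion. Averaging over $J$ gives $\mathrm{NS}_\delta(F_A)=O(\sqrt\delta)$, and Lemma 2.3 applies. ∎

### 3.2 Below the critical budget

A single assignment of tariffs to attributes produces a total bill that fluctuates by about $\sqrt n$. Jury instead offers many random assignments and lets Contestant choose. Balance ensures that the cheapest bill is nearly the same for everyone.

*Proof of Theorem 3.2(b).* Let $\omega>0$ be the least cost of any change. Constants may now also depend on $\xi$.

**Step 1: one attribute.** For each type we construct tariffs indexed by $j$ and positive weights $\theta_j$ summing to $1$. For a small $\beta>0$ common to all types, they will satisfy
$$\sum_j\theta_je^{-\beta u_j(a)}=1\qquad\text{for all }a.\tag{4}$$
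Put $\theta_0=\gamma/4$ and $\theta_1=\theta_0\omega/4$.

- The tariffs $j\ge2$ form an optimal balanced random tariff, shifted to have expected bill $0$. They share the remaining weight in the same proportions.
- For tariff $1$, fix a value $a_0$ and put $t_0=\min_{b\ne a_0}c(a_0,b)\in[\omega,1]$. Take $\phi_1=t_0\mathbf 1_{a_0}$ and $T=\mathrm{id}$. At $a_0$, staying is tied with a move of cost $t_0$.
- For tariff $0$, define $u_0=\phi_0$ by (4), and take $T=\mathrm{id}$.

Expanding (4) shows that $\phi_0\to-(\omega/4)t_0\mathbf 1_{a_0}$ as $\beta\to0$. For small $\beta$ we thus have $\|\phi_0\|_\infty\le\omega/2$. Staying is then optimal, so tariff $0$ is valid. Moreover $u_0(a_0)\ne u_1(a_0)$.

By (4), $Q(a,j)=P(a)\theta_je^{-\beta u_j(a)}$ is a distribution with first marginal $P$. As $\beta\to0$, its mean effort tends to $(1-\theta_0-\theta_1)\rho^*$. Fix $\beta$ so small that $\mathbb E_Q\ell\ge\rho^*-\gamma/2$. Let $\ell^+$ be the effort when the tie in tariff $1$ is resolved by moving. Then $\mathbb E_Q(\ell^+-\ell)>0$.

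**Step 2: patterns.** Let $\mu_i=\mathbb E_Q(\ell+\ell^+)/2\le1$ for attribute $i$. We have
$$\sum_{i\notin J}\mu_i\ge r^*-|J|-\gamma n/2\ge r.$$
So we can choose $I$ disjoint from $J$ with $r\le\sum_{i\in I}\mu_i<r+1$. The other attributes are left unconstrained, and from now on $x$ means $x_I$. Put $k=|I|\ge r$. A budget $r\le W$ is absorbed by accepting everything, so we may assume that $k$ exceeds any given constant.

A *pattern* $\mathbf j=(j_i)_{i\in I}$ assigns a tariff to each attribute. Write $\theta$ and $Q$ also for the product measures. Define
$$U(x,\mathbf j)=\sum_iu_{j_i}(x_i),\qquad\bar U=\mathbb E_QU,\qquad S_{\mathbf j}=\Big\{y:\sum_i\phi_{j_i}(y_i)\le\bar U+1-r\Big\}.$$
Since $\mathbb E_Qe^{\beta U}=1$, we have $\bar U\le0$. By the definition of the bill,
$$d_{S_{\mathbf j}}(x)\ge r-1+U(x,\mathbf j)-\bar U.\tag{5}$$

Call $(x,\mathbf j)$ *flexible* if $\sum_i\ell_{j_i}(x_i)<r\le\sum_i\ell^+_{j_i}(x_i)$. For a flexible pair, switch the ties one at a time. This produces a point $y$ with $r-1\le c(x,y)<r$ and $c(x,y)+\sum_i\phi_{j_i}(y_i)=U$. Therefore
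$$(x,\mathbf j)\text{ flexible and }U\le\bar U\quad\Rightarrow\quad d_{S_{\mathbf j}}(x)<r.\tag{6}$$
Under $Q$, the two effort sums have means $r-\Omega(k)$ and $r+\Omega(k)$. By Hoeffding's inequality, flexibility fails with probability $e^{-\Omega(k)}$.

**Step 3: a random pattern.** Given $x$, the conditional law of the pattern is the product measure $Q_x(\mathbf j)=\theta(\mathbf j)e^{-\beta U(x,\mathbf j)}$. Call $x$ *good* if
$$|\mathbb E_{Q_x}U-\bar U|\le C\sqrt k,\qquad\mathrm{Var}_{Q_x}U\ge k/C,\qquad Q_x[\text{not flexible}]\le1/k.$$
For a large constant $C$, a random $x$ is good with probability at least $1-\xi/3$. The first condition follows from Chebyshev's inequality and the third from Markov's. The second follows from the law of large numbers, since each attribute with $x_i=a_0$ contributes constant variance.

Fix a good $x$. Under $Q_x$, the variable $U$ is a sum of independent bounded terms with total variance $\Theta(k)$. By the Berry–Esseen theorem, the probability of any interval is within $O(1/\sqrt k)$ of its Gaussian approximation. So every unit interval has probability $O(1/\sqrt k)$.

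The Gaussian density is $\Omega(1/\sqrt k)$ on $[\bar U-\sqrt k,\bar U]$. So for a sufficiently large constant $L$,
$$Q_x[\text{flexible and }\bar U-L\le U\le\bar U]\ge1/\sqrt k.$$

Put $p=e^{\beta\bar U}/\sqrt k\le1$, and recall that $\theta=e^{\beta U}Q_x$. From (6) we get
$$\Pr_{\mathbf j\sim\theta}[d_{S_{\mathbf j}}(x)<r]\ge e^{-\beta L}p.$$
From (5), summing over unit intervals, we get
$$\Pr_{\mathbf j\sim\theta}[d_{S_{\mathbf j}}(x)<r-W]\le\Pr_{\mathbf j\sim\theta}[U<\bar U+1-W]=O(e^{-\beta W}p).$$

**Step 4: many patterns.** Let $S$ be the union of the sets $S_{\mathbf j}$ for $N=\lceil e^{\beta L}\ln(3/\xi)/p\rceil$ independent patterns drawn from $\theta$. Note that $Np=O(1)$. For good $x$, we have $d_S(x)\ge r$ with probability at most $\xi/3$. We have $d_S(x)<r-W$ with probability $O(e^{-\beta W})$, which is at most $\xi/3$ for a large constant $W$. Averaging over $S$ proves the first assertion.

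For the sample bound, take $\xi=1/2$, and let $J$ consist of $\Omega(n)$ attributes of a single type. Form a sufficiently large constant number of equal blocks from $J$, and let the sets $U_t$ be the single points of a block. Lemma 2.6 applies with $v=1$ and $\tau=e^{-\Omega(n)}$. ∎

## 4 Hardness of approximation

In the smooth regime, the first two steps of Algorithm 1 take polynomial time for fixed $\varepsilon$. However, Jury must still decide on which attributes to make Contestant spend. We show that this choice encodes a dense-subgraph problem. Here *SSE-hard* means NP-hard under randomized reductions, assuming the Small-Set Expansion Hypothesis of [RS10].

**Theorem 4.1.** *There are constants $\rho\in(0,1/2)$ and $\varepsilon>0$ for which the following is SSE-hard: given a circuit for $h$ on $n$ fair bits, approximate $\mathrm{OPT}_h$ at budget $r=\lfloor\rho n\rfloor$ within $\varepsilon$.*

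We start from the following consequence of a theorem of Raghavendra, Steurer and Tulsiani. It is derived in Appendix A.

**Lemma 4.2.** *Let $1/\eta$ be a sufficiently large integer, and put $\Delta=\lceil10\ln(1/\eta)\rceil^4$. Given a simple graph with $N$ vertices, at most $\Delta N$ edges and degrees at most $12\Delta$, it is SSE-hard to distinguish:*

- *Yes: some set $C$ of at most $\eta N$ vertices spans at least $\Delta\eta N/10$ edges.*
- *No: every set of at most $2\eta N$ vertices spans at most $\Delta^{1/4}\eta N$ edges.*

*Proof of Theorem 4.1.* Use one bit per vertex and a constant number $k$ of extra bits, so $n=N+k$. Put $\rho=1/2-\eta$, $z_i=1-2x_i$ and
$$H=\frac1{\sqrt{\Delta N}}\sum_{ij\in E}z_iz_j,\qquad\mathrm{val}=\max_A\mathbb E[F_AH].$$
Then $\mathbb EH=0$ and $\mathbb EH^2\le1$. Below, $O$ and $\Omega$ hide absolute constants, and $o$ refers to $N\to\infty$.

We use one Taylor expansion twice. Put $L=N^{1/3}$. Suppose that $\Phi$ changes by at most $1$ per bit, and that $\Pr[t\le\Phi\le t+L]=O(L/\sqrt N)$. Let $g$ decrease smoothly from $1$ to $0$ on $[t,t+L]$, with $|g'|=O(1/L)$ and $|g''|=O(1/L^2)$. Write $\partial_{ij}\Phi=\Phi^{00}-\Phi^{10}-\Phi^{01}+\Phi^{11}$, where superscripts set $(x_i,x_j)$. If $F$ is $\mathbf 1\{\Phi<t\}$ or $\mathbf 1\{\Phi\le t\}$, then for every $E'\subseteq E$,
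$$\sum_{ij\in E'}\mathbb E[Fz_iz_j]=\sum_{ij\in E'}\mathbb E\big[\mathbf 1\{x_i=x_j=0\}\,g'(\Phi)\,\partial_{ij}\Phi\big]+o(\sqrt N).\tag{7}$$
Indeed, replacing $F$ by $g(\Phi)$ costs at most $\|F-g(\Phi)\|_2\sqrt{|E|}=o(\sqrt N)$. Next, $\mathbb E[g(\Phi)z_iz_j]=\frac14\mathbb E\,\partial_{ij}g(\Phi)$. Expanding around $\Phi^{00}$ costs $O(L^{-2})$ per edge.

**Claim 4.3.** *In the No case, $\mathrm{val}=O(\eta\Delta^{-1/4})+o(1)$.*

*Proof.* By Claim 2.4, (7) applies to $\Phi=d=d_A$ and $t=r$, and $\mathbb E|g'(d)|=O(1/\sqrt N)$. Let $Z(x)$ be the set of bits that are zero in both $x$ and its cheapest point $y(x)$.

Suppose $x_i=x_j=0$. In
$$\partial_{ij}d=(d^{00}-d^{10})-(d^{01}-d^{11}),$$
both brackets lie in $\{0,1\}$. The first equals $1$ if $i\notin Z(x)$. By symmetry, $-\partial_{ij}d\le\mathbf 1\{i,j\in Z(x)\}$.

The size of $Z(x)$ is the number of zeros of $x$ minus $d(x)$. If $g'(d)\ne0$, then $d\ge r$, so $|Z(x)|\le2\eta N$ outside an event of exponentially small probability. Such a set spans at most $\Delta^{1/4}\eta N$ edges. Since $g'\le0$, the right side of (7) is at most $O(\Delta^{1/4}\eta\sqrt N)+o(\sqrt N)$. Divide by $\sqrt{\Delta N}$. ∎

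**Claim 4.4.** *In the Yes case, $\mathrm{val}=\Omega(\eta\Delta^{-1/8})$.*

*Proof.* We first build a function of the bits in $C$ that has bounded differences and correlates with $H$. Split the adjacency matrix of $C$ as $B_+-B_-$, its positive and negative spectral parts. Put
$$M_\pm=\Delta^{-1/8}\big(\mathrm{Id}+B_\pm/\sqrt\Delta\big).$$
By the degree bound, each $M=M_\pm$ has rows of Euclidean norm at most $5\Delta^{-1/8}$ and condition number at most $13\sqrt\Delta$. Define
$$\Psi_\pm(z)=\max_{\|v\|_\infty\le1}\big\{\langle v,z\rangle-\tfrac12v^\top M^{-1}v\big\}=\tfrac12z^\top Mz-R_\pm(z),$$
where
$$R_\pm(z)=\min_{\|v\|_\infty\le1}\tfrac12(Mz-v)^\top M^{-1}(Mz-v).$$

The function $R_\pm$ is convex, with gradient $Mz-v^*$ at the minimizer $v^*$. Comparing $v^*$ with $Mz$ clipped to the cube gives
$$\|\nabla R_\pm\|^2\le13\sqrt\Delta\sum_i\big(|(Mz)_i|-1\big)_+^2.$$
By Hoeffding's inequality, each summand has mean $e^{-\Omega(\Delta^{1/4})}$. Efron–Stein and convexity then give $\mathrm{Var}\,R_\pm\le4\,\mathbb E\|\nabla R_\pm\|^2\le\eta N/\Delta$.

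Put $\Psi=\Psi_+-\Psi_-$. It changes by at most $4$ per bit, and
$$\Psi=\Delta^{-5/8}\sum_{ij\in E(C)}z_iz_j-R_++R_-.$$
By Cauchy–Schwarz and $|E(C)|\ge\Delta\eta N/10$, its covariance with $\sum_{ij\in E(C)}z_iz_j$ is at least $\frac12\Delta^{-5/8}|E(C)|$. Writing $H_C$ for the part of $H$ inside $C$, we get
$$\mathbb E[\Psi H_C]=\Omega(\eta\Delta^{-1/8}\sqrt N).\tag{8}$$

Now define
$$Y=\tfrac12\sum_{i\in C}(1-x_i)-\Psi/8,\qquad\Phi=Y+\sum_{i\notin C}(1-x_i).$$
Raising a bit lowers $\Phi$ by an amount in $[0,1]$, so $\Phi(x)-\Phi(y)\le c(x,y)$. Put $t=\mathbb E\Phi$ and publish $A=\{\Phi\le t-r+1\}$.

Every accepted $x$ has $\Phi(x)\le t$. The converse holds if $x$ has at least $r-1$ zeros outside $C$, and this fails with exponentially small probability. So we may replace $F_A$ by $F=\mathbf 1\{\Phi\le t\}$.

The binomial part of $\Phi$ provides the anti-concentration needed for (7). Edges not inside $C$ have $\partial_{ij}\Phi=0$, so $\mathbb E[FH]=\mathbb E[FH_C]+o(1)$. Let $\tilde Y=2(Y-\mathbb EY)/\sqrt{n-|C|}$. By the central limit theorem, uniformly in $x_C$,
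$$\mathbb E[F\mid x_C]=\tfrac12-\tilde Y/\sqrt{2\pi}+O(\tilde Y^2)+o(1).$$
The bounded-differences inequality gives $\|\tilde Y^2\|_2=O(\eta)$, and the degree bound gives $\|H_C\|_2=O(\sqrt\eta)$. Moreover, $H_C$ is orthogonal to affine functions. By (8),
$$\mathbb E[FH_C]\ge\Omega(\eta\Delta^{-1/8})-O(\eta^{3/2})-o(1).$$
This proves the claim, since $\Delta$ is polylogarithmic in $1/\eta$. ∎

For small $\eta$, the two claims leave a constant gap in $\mathrm{val}$. It remains to turn $H$ into a target. Let the extra bits encode the midpoint $\zeta$ of one of $2^k$ equal subintervals of $[-1,1]$. For a large constant $K$ with $2^k\ge K^2$, put $h=\mathrm{sign}(H/K-\zeta)$.

Given the vertex bits, the mean of $h$ is within $(H^2+2)/K^2$ of $H/K$. By (1) with $L=N^{1/3}$ and Claim 2.4, resampling the extra bits changes any outcome with probability $o(1)$. Hence
$$\mathrm{OPT}_h=\tfrac12+\mathrm{val}/K\pm O(K^{-2})\pm o(1).$$
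For large $K$ the gap survives. ∎

Suppose a polynomial-time learner published a near-optimal classifier together with a circuit for Contestant's best response. Sampling would then estimate $\mathrm{OPT}_h$. So under the hypothesis, no such learner exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We do not know whether an efficient learner can succeed with classifiers that are themselves hard to respond to. We also leave open the sample complexity of general additive costs in the window $r=r^*+o(n)$, which Section 2 determines for fair bits up to a logarithm in the exponent.

## Appendix A. Proof of Lemma 4.2

View a weighted graph on $V$ as a symmetric distribution on pairs, with marginal $\mu$. Let $e(S)$ be the probability that both endpoints lie in $S$.

We use [RST12, Theorem 3.5] with its noise parameter fixed at a small constant. It gives an absolute constant $\varrho<1$ such that, for every integer $q\ge2$ and every $\gamma>0$, the following cases are SSE-hard to distinguish.

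- Some $S$ has $\mu(S)=1/q$ and $e(S)\ge1/(2q)$.
- Every $S$ has $e(S)\le\Gamma_\varrho(\mu(S))+\gamma$.

Here $\Gamma_\varrho(s)$ is the probability that two $\varrho$-correlated standard Gaussians both fall in a half-line of measure $s$. By Gaussian hypercontractivity, $\Gamma_\varrho(s)\le s^{1+a}$ with $a=(1-\varrho)/(1+\varrho)$. We take $q=2/\eta$ and $\gamma=\eta^2$.

Put $N_0=|V|^2$. Replace each $v\in V$ by a cloud of $\lceil\mu(v)N_0\rceil$ vertices, which gives $N=(1+o(1))N_0$ vertices in all. Sample $\Delta N$ edges independently, each by drawing a pair $(u,v)$ and then a uniform vertex from each of the two clouds.

Delete loops and repeated edges, whose expected number is $O(\Delta^2|V|)=o(N)$. Also delete all edges at vertices of degree above $12\Delta$. Expected degrees are at most $3\Delta$, so by the Chernoff bound this removes $\Delta Ne^{-\Omega(\Delta)}$ edges in expectation. With probability $0.9$, fewer than $\Delta\eta N/10$ edges are deleted altogether.

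In the first case, let $C$ be the union of the clouds of $S$. It has at most $\eta N$ vertices, and with high probability it receives at least $\Delta\eta N/5$ sampled edges. This gives the Yes case.

In the second case, fix a set $Z$ of at most $2\eta N$ vertices. Let $f(v)$ be the fraction of the cloud of $v$ that lies in $Z$, so that $\mathbb E_\mu f\le3\eta$. The set $S=\{f>1/(12\Delta)\}$ has $\mu(S)\le36\Delta\eta$. For small $\eta$, a sampled edge falls inside $Z$ with probability
$$\mathbb E[f(u)f(v)]\le\frac{2\cdot3\eta}{12\Delta}+e(S)\le\frac\eta{2\Delta}+(36\Delta\eta)^{1+a}+\eta^2\le\frac\eta\Delta.$$
So $Z$ receives at most $\eta N$ edges in expectation. By the Chernoff bound, it receives more than $\Delta^{1/4}\eta N$ with probability at most $2^{-\Delta^{1/4}\eta N}$. There are at most $(e/(2\eta))^{2\eta N}$ such sets, and $\Delta^{1/4}\ge10\ln(1/\eta)$. A union bound gives the No case with high probability. ∎
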